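# A Short Proof for Approximating Balanced Graph Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the task of splitting a connected graph with positive weights, summing to $W$, into $k$ connected parts of similar weight. For the min-max and the max-min objective, Borndörfer, Elijazyfer, and Schwartz obtained a $\Delta$-approximation for vertex partitions, given a spanning tree of maximum degree $\Delta$, and a 2-approximation for edge partitions. Their max-min results assume that no single weight exceeds $W/(\Delta k)$ and $W/(2k)$, respectively. We derive all four results, under the same assumptions, from one short lemma on shrinking a connected set with connected complement. The argument needs no rooted tree and no depth-first search. Separately, we give a single sweep that attains the four guarantees in linear time.

## 1 Introduction

Dividing a network into connected regions of comparable load is a basic task in parallel computing and image processing [LPS93; Bul+16]. If the vertices are to be distributed, one speaks of the *connected-vertex-partition problem* (CVP), and if the edges are, of the *connected-edge-partition problem* (CEP). In each case one may ask for a light heaviest part (min-max) or for a heavy lightest part (max-min).

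The main result of Borndörfer, Elijazyfer, and Schwartz [BES19, Corollaries 4 and 8] consists of the four polynomial-time guarantees in Table 1. The purpose of this note is to give a simpler proof of them.

**Table 1:** The results of [BES19] proved here. The graph is connected, the weights are positive with sum $W$ and maximum $w_{\max}$, and $\Delta$ is the maximum degree of any given spanning tree.

| | min-max | max-min |
|---|---|---|
| CVP (Corollary 5) | ratio $\Delta$ | ratio $\Delta$, provided $w_{\max}\le \frac{W}{\Delta k}$ |
| CEP (Corollary 6) | ratio $2$ | ratio $2$, provided $w_{\max}\le \frac{W}{2k}$ |

The original proof has two constructions. The first cuts a suitably rooted tree from the bottom up. The second bounds the degrees in a depth-first search (DFS) tree of the line graph and then runs a case analysis on that tree. A later proof [Bor+21] treats all graphs without large induced stars at once, but it has to maintain a DFS tree while parts are removed.

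We replace these constructions by one observation, Lemma 3. In a graph without large induced stars, a connected set with connected complement can be shrunk whenever it is too heavy. To do so, delete one boundary vertex and look at the components that remain. On a tree this is the familiar descent into a heavy branch. The gain is that the same few lines also cover line graphs, with no auxiliary structure to build or repair.

Section 2 fixes the notation and discusses earlier work. Section 3 proves the lemma and the results on the CVP, and Section 4 reads off the results on the CEP. This completes the proof of Table 1. Section 5 is needed only to reach the linear running times that are also reported in [BES19].

## 2 Problem formulation

**Problem formulation** Input graphs are finite, simple and connected. We call a vertex set *connected* if it is empty or induces a connected subgraph.

An instance $(G,w,k)$ of the CVP consists of a graph $G=(V,E)$, weights $w:V\to\mathbb{R}_{>0}$, and $k\in\mathbb{N}$. We write $w(S):=\sum_{v\in S}w(v)$ and $W:=w(V)$, and $w_{\max}$ for the largest single weight. A solution is a partition of $V$ into connected sets $V_1,\dots,V_k$. As in [BES19], parts may be empty. The min-max version minimizes $\max_i w(V_i)$, and the max-min version maximizes $\min_i w(V_i)$. A solution is a *$c$-approximation* if its value is within a factor $c$ of the optimum.

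In the CEP the weights are on the edges, and $E$ is to be partitioned into $k$ sets, each of which is empty or forms a connected subgraph.

A graph is *$K_{1,c+1}$-free* if no vertex has $c+1$ pairwise nonadjacent neighbors. Induced subgraphs inherit this property. In running times, an arithmetic operation on weights counts as one step.

**Related work** The CVP is NP-hard already for $k=2$ [CGM83], whereas on trees both versions can be solved in linear time [Fre91]. For general graphs, Casel et al. [Cas+21] obtained 3-approximations for both objectives by a considerably more involved method. For the CEP with integer weights and $w_{\max}\le W/(2k)$, Chu, Wu, and Chao [CWC13] compute in linear time a partition whose parts differ in weight by a factor of at most 2.

Closest to this note are [BES19] and the work of Borndörfer et al. [Bor+21]. The thresholds and the counting in Theorem 2 come from [BES19]. So does the idea of using claw-freeness to attach a branch to the rest of the graph, which appears there in Lemma 6. The existence statement in our Proposition 4 is known from [Bor+21, Lemma 9], where it is proved with DFS trees. That paper also removes the max-min weight restriction for integer weights by a binary search, an extension we do not treat. Lonc [Lon23] studies fair division on the same graph classes.

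Improving a connected bipartition by local moves is the method of Chlebíková [Chl96], and Lemma 3 is in that spirit. The sweep in Section 5 is a variant of bottom-up tree cutting [KM77], combined with the standard device of bundling light branches at a vertex [Eve+04; BS21]. Our contribution is thus a proof and not a new guarantee. None of the cited results is used in it.

## 3 Approximating the CVP

### 3.1 From peelings to approximations

We use the $[\lambda,c\lambda)$-partitions of [BES19] with one added condition: the graph stays connected as the parts are taken away in order.

**Definition 1.** *Let $\lambda>0$ and $c\ge2$. A partition of the vertex set into nonempty connected sets $S_1,\dots,S_m$ is a* $[\lambda,c\lambda)$-peeling *if*

*i) $w(S_i)<c\lambda$ for all $i$, and $w(S_i)\ge\lambda$ for all $i<m$,*

*ii) $S_i\cup\dots\cup S_m$ is connected for all $i$.*

Put $S_i:=\varnothing$ for $i>m$. By ii), every peeling yields a solution of the CVP, namely
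$$V_i:=S_i\quad(i<k),\qquad V_k:=\bigcup_{i\ge k}S_i. \tag{1}$$

**Theorem 2.** *Let $(G,w,k)$ be an instance of the CVP, and suppose that a $[\lambda,c\lambda)$-peeling of $G$ is given.*

*a) If $\lambda=\max\{w_{\max},W/k\}$, then (1) is a $c$-approximation for the min-max CVP.*

*b) If $\lambda=W/(ck)$, then (1) is a $c$-approximation for the max-min CVP.*

*Proof.* a) The optimum is at least $\lambda$. From $(m-1)\lambda<W\le k\lambda$ we get $m\le k$. Hence $V_i=S_i$ for all $i\le k$, and every part weighs less than $c\lambda$.

b) The optimum is at most $W/k=c\lambda$. From $kc\lambda=W<mc\lambda$ we get $k<m$. Hence $w(V_i)\ge w(S_i)\ge\lambda$ for all $i\le k$. □

### 3.2 Shrinking and the ratio Δ

Call a vertex set *removable* if both it and its complement are connected. In particular, the whole vertex set of a connected graph is removable.

**Lemma 3.** *Let $c\ge2$ be an integer, let $H$ be a connected $K_{1,c+1}$-free graph with positive vertex weights, and let $\lambda\ge w_{\max}$. Then every removable set $S$ with $w(S)\ge c\lambda$ has a removable proper subset of weight at least $\lambda$.*

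*Proof.* If $S=V(H)$, drop a vertex that is not a cut vertex. What remains is removable and weighs at least $(c-1)\lambda\ge\lambda$.

Otherwise, choose an edge $uv$ with $u\notin S$ and $v\in S$. Let $C_1,\dots,C_l$ be the components of $H[S\setminus\{v\}]$, and pick a neighbor $x_i$ of $v$ in each $C_i$. Every $C_i$ is removable, since $v$ joins the other components to the connected set $V(H)\setminus S$. So we are done unless all $C_i$ weigh less than $\lambda$.

In that case $l\ge c$, because together they weigh at least $(c-1)\lambda$. Two of the $c+1$ neighbors $u,x_1,\dots,x_c$ of $v$ must be adjacent. The $x_i$ lie in different components, so $u$ is adjacent to some $x_j$. Now $S\setminus C_j$ is connected through $v$, its complement is connected through the edge $ux_j$, and its weight exceeds $(c-1)\lambda\ge\lambda$. □

**Proposition 4.** *Under the assumptions of Lemma 3, a $[\lambda,c\lambda)$-peeling of $H$ exists and can be found in polynomial time.*

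*Proof.* If $w(V(H))<c\lambda$, a single part suffices. Otherwise, start from $V(H)$ and apply Lemma 3 until the weight falls below $c\lambda$. This gives a removable set $S_1$ with $\lambda\le w(S_1)<c\lambda$. Continue with $H-S_1$, which is again connected and $K_{1,c+1}$-free. The lemma is applied at most $|V(H)|^2$ times, and each application amounts to a graph search. □

**Corollary 5.** *Let $(G,w,k)$ be an instance of the CVP, and let $T$ be a spanning tree of $G$ with maximum degree $\Delta\ge2$. In polynomial time one can compute*

*a) a $\Delta$-approximation for the min-max CVP,*

*b) a $\Delta$-approximation for the max-min CVP, provided that $w_{\max}\le W/(\Delta k)$.*

*Proof.* Take $c=\Delta$ and $\lambda$ as in Theorem 2. In both cases $\lambda\ge w_{\max}$. The tree $T$ is $K_{1,\Delta+1}$-free, so Proposition 4 provides a peeling of $T$. This is also a peeling of $G$, and Theorem 2 applies. □

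If $\Delta\le 1$, then $G$ has at most two vertices, and both problems are solved exactly by inspection.

## 4 Approximating the CEP

The vertices of the line graph $L(G)$ are the edges of $G$, two of them being adjacent when they share an endpoint. A nonempty edge set forms a connected subgraph of $G$ exactly if it is connected in $L(G)$. The CEP on $G$ is therefore the CVP on $L(G)$.

**Corollary 6.** *Let $(G,w,k)$ be an instance of the CEP. In polynomial time one can compute*

*a) a 2-approximation for the min-max CEP,*

*b) a 2-approximation for the max-min CEP, provided that $w_{\max}\le W/(2k)$.*

*Proof.* Among any three edges that meet an edge $e$, two contain the same endpoint of $e$. Hence $L(G)$ is $K_{1,3}$-free. Apply Proposition 4 and Theorem 2 to $L(G)$ with $c=2$, noting again that $\lambda\ge w_{\max}$. □

## 5 Linear running time

In [BES19], linear running time is shown for the CVP once the spanning tree is given, and it is indicated without details for the CEP. We obtain both bounds from one procedure, which takes the place of Proposition 4.

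The graphs $H=T$ and $H=L(G)$ share the following description. Every vertex of $H$ has between 1 and $c$ *ends*, and two vertices are adjacent exactly if they have an end in common. In $T$, the ends of a vertex are its incident tree edges, and $c=\Delta$. In $L(G)$, the ends of an edge of $G$ are its endpoints, and $c=2$.

A search through the incidences between vertices and ends lists the vertices of $H$ as $x_1,\dots,x_n$. It reaches each $x_i$ with $i>1$ through an end $a_i$ that $x_i$ shares with an earlier vertex. Let $a_1$ be any end of $x_1$. Algorithm 1 runs through this list backwards and keeps a *pile* $B(p)$ of vertices at each end $p$. Moving a pile leaves it empty.

**Algorithm 1:** Sweep

```
1  B(p) ← ∅ for every end p
2  for i = n, n−1, …, 1 do
3      S ← {x_i}; move B(p) into S for every end p ≠ a_i of x_i
4      if w(S) < λ then move B(a_i) into S
5      if w(S) ≥ λ then output S else B(a_i) ← S
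6  output B(a_1) if it is nonempty
```

**Proposition 7.** *Let $H$ be a connected graph with positive vertex weights, described by ends as above with $c\ge 2$, and let $\lambda\ge w_{\max}$. Then Algorithm 1 outputs a $[\lambda,c\lambda)$-peeling of $H$, in time linear in the number of incidences between vertices and ends.*

*Proof.* By induction, every nonempty pile $B(p)$ is connected, weighs less than $\lambda$, and contains a vertex with end $p$. Hence $S$ is always connected. After line 3 it consists of $x_i$ and at most $c-1$ piles, so $w(S)<c\lambda$. If the move in line 4 takes place, then afterwards $w(S)<2\lambda\le c\lambda$. With the test in line 5, this gives condition i).

After iteration $i>1$, the vertices not yet output are $x_1,\dots,x_{i-1}$ and those in the piles. Moreover, every nonempty pile lies at an end of one of $x_1,\dots,x_{i-1}$. This too follows by induction, since iteration $i$ clears all ends of $x_i$ except $a_i$, and $a_i$ belongs to an earlier vertex. As $\{x_1,\dots,x_{i-1}\}$ is connected, so is the set of all vertices not yet output. After the last iteration only $B(a_1)$ can be nonempty. Thus the output is a partition satisfying ii).

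If each pile is stored as a linked list together with its weight, every move takes constant time. □

There are $2(|V|-1)$ incidences for $T$ and $2|E|$ for $L(G)$. The nonempty parts of the solutions in Corollary 5 can therefore be computed in time $\mathcal{O}(|V|)$ once $T$ is given. Those in Corollary 6 take time $\mathcal{O}(|E|)$, and the line graph is never constructed.
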